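# Approximate Solution of Overdetermined Linear Systems in the $l_p$-Metric, $0<p<1$, from a Short List of Corners

Claude

*Autonomous unpublished manuscript*

Owens and Sreedharan proved that the $l_p$ error, $0<p<1$, of a system of $m$ linear equations of rank $n$ is minimized at one of at most $\binom mn$ corners. We show that if a relative error $\epsilon\in(0,1]$ is allowed, a randomized algorithm succeeds with probability at least $1/2$ using a list of at most $C^n\epsilon^{-n/(1+p)}$ corners, where $C$ is an absolute constant. The same random list has this property for each assignment of weights between 1 and 2 to the equations. For lists chosen independently of these weights, the smaller of the two bounds is best possible up to a factor $C_p^n$.

## 1. Introduction

Let

$$Ax=b$$

be an inconsistent real system, where $A$ is an $m\times d$ matrix of rank $n\ge1$ and $m>d$. For $0<p<1$ and $y\in\mathbb R^m$, put

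$$\|y\|_p=\sum_{i=1}^m|y_i|^p. \tag{1.1}$$

Our subject is the problem

(P) Minimize $\|b-Ax\|_p$ over $x\in\mathbb R^d$.

Owens and Sreedharan [11, Theorems 5.1 and 5.6] reduced (P) to the comparison of at most $\binom mn$ points, called corners. Ge, Jiang and Ye [6] later showed that the problem is strongly NP-hard.

We prove that, to come within a factor $1+\epsilon$ of the minimum with probability at least $1/2$, one can replace $\binom mn$ by

$$C^n\epsilon^{-n/(1+p)},\qquad 0<\epsilon\le1, \tag{1.2}$$

with $C$ independent of $m$, $n$, $p$ and $\epsilon$. The corners are computed in a number of real operations equal to (1.2) times a polynomial in $m$ and $1/p$. The bounds obtainable from nets and from the row sampling theorems of [4, 10] contain $1/\epsilon$ to a power at least $n\min\{2,1/p\}$. That power exceeds $n$, while the one in (1.2) is less than $n$.

Like the full set of corners, our list remains useful when the equations are reweighted, provided that the weights lie in $[1,2]$. Among lists with this property, we show that $\min\{m/n,\epsilon^{-1/(1+p)}\}^n$ is the correct worst-case length, up to a factor $C_p^n$. In particular, a positive $\epsilon$ is needed for such a list to have length independent of $m$. We do not claim a faster exact algorithm.

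Section 3 formulates the weighted problem and Section 4 constructs the list. The bounds are proved and compared with earlier work in Section 5. Section 6 contains the algorithm.

## 2. Basic Notions

The function $\|\cdot\|_p$ satisfies the triangle inequality, and $\|\alpha y\|_p=|\alpha|^p\|y\|_p$. Write

$$K=\operatorname{Image}(A),\qquad L=b+K,\qquad \rho=\min_{y\in L}\|y\|_p>0.$$

Thus $L$ is the set of error vectors. A *flat* is a nonempty affine subspace of $L$. For $y\in L$, let

$$K(y)=\{h\in K\mid h_i=0\text{ whenever }y_i=0\}.$$

We call $y$ a *corner* if $K(y)=\{0\}$. A corner is determined by a suitable set of $n$ of its zero coordinates, so there are at most $\binom mn$ corners.

Let $s$ be the orthogonal projection of $b$ onto $K^\perp$. In [11], corners are taken on the unit ball of $K\oplus\operatorname{span}(s)$. The map $y\mapsto y/\|y\|_p^{1/p}$ identifies our corners with those corners of the ball whose inner product with $s$ is positive.

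The letter $C$ denotes absolute constants, and $c_p$, $C_p$ denote positive constants depending only on $p$.

## 3. Problem (P$_\mu$)

As in Motzkin and Walsh [9], we allow the equations to carry weights. For $\mu\in[1,2]^m$, consider

(P$_\mu$) Minimize $f_\mu(y)=\sum_i\mu_i|y_i|^p$ over $y\in L$.

The minimum $\rho_\mu$ satisfies $\rho\le\rho_\mu\le2\rho$. A point $y\in L$ with $f_\mu(y)\le(1+\epsilon)\rho_\mu$ is an *$\epsilon$-solution*. Problem (P) is the case $\mu=(1,\dots,1)$.

The usual concavity argument lets us pass from any point to corners without knowing $\mu$.

**LEMMA 3.1.** *From any $y\in L$ one can compute a set $S(y)$ of at most $2^n$ corners such that $\min_{S(y)}f_\mu\le f_\mu(y)$ for all $\mu\in[1,2]^m$.*

*Proof.* If $y$ is a corner, take $S(y)=\{y\}$. Otherwise choose $0\ne h\in K(y)$, and consider the interval

$$\{\tau\mid y_i(y_i+\tau h_i)\ge0\text{ for all }i\}.$$

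It has one or two finite endpoints. The function $f_\mu(y+\tau h)$ is concave and nonnegative on it, and so attains its minimum at a finite endpoint. At such an endpoint, $K(y+\tau h)$ is a subspace of $K(y)$ not containing $h$. Repeat the construction at each finite endpoint. The recursion has depth at most $n$. Q.E.D.

## 4. Definitions and Lemmas

We shall repeatedly replace a flat by a family of flats of half its dimension. The first lemma supplies a Euclidean structure for this step. It is a weak form of Lewis's change of density [7], which was extended to $p<1$ in [13]. The iteration in the proof is due to Cohen and Peng [3].

Let $F$ be a flat of dimension $k\ge1$, let $V=F-F$, and let $I$ be the set of coordinates that are not constant on $F$. Given positive numbers $w_i$, $i\in I$, put

$$W=\sum_{i\in I}w_i,\qquad u_i(y)=w_i^{-1/p}y_i,$$

and give $V$ the inner product

$$[h,h']=\sum_{i\in I}w_iu_i(h)u_i(h'),$$

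with norm $|\cdot|$. Define $\theta_i\in V$ by $u_i(h)=[\theta_i,h]$ for $h\in V$. Then

$$\sum_{i\in I}w_i\,\theta_i\otimes\theta_i=\mathrm{Id}_V,\qquad \sum_{i\in I}w_i|\theta_i|^2=k. \tag{4.1}$$

**LEMMA 4.1.** *In a number of operations polynomial in $m$ and $1/p$, one can find $w$ such that $W\le2k$ and $|\theta_i|\le1$ for all $i\in I$.*

*Proof.* Iterate the map $w\mapsto w'$ given by

$$w_i'=w_i|\theta_i|^p=\max_{0\ne h\in V}\left(\frac{h_i^2}{\sum_{j\in I}w_j^{1-2/p}h_j^2}\right)^{p/2},$$

starting from $w=(1,\dots,1)$. The map preserves the coordinatewise order, and the first step increases no coordinate. Hence $w'\le w$ at every step, which means that $|\theta_i|\le1$. Hölder's inequality and (4.1) give

$$\sum_i w_i'\le k^{p/2}W^{1-p/2}.$$

After $l$ steps, therefore, $W/k\le m^{(1-p/2)^l}$. This is at most 2 once $l\ge(2/p)\ln\log_2m$. Q.E.D.

**DEFINITION 4.2.** Let $\lambda>0$, and let $g,t$ be positive integers. A *splitting of $F$ with parameters $(\lambda,g,t)$* is the following random family of flats, where $w$ is given by Lemma 4.1.

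(1) Put each $i\in I$ into a set $Z$, independently, with probability $q_i=tw_i/(1+tw_i)$.

(2) Independently draw $N=256gk$ indices $i_1,\dots,i_N$, each equal to $i$ with probability $w_i/W$.

(3) With $\delta=t^{-1}(8\lambda/k)^{1/p}$, form a table of the equations

$$u_i(y)=0\quad(i\in Z),$$

$$u_{i_j}(y)=a\delta\quad(1\le j\le N,\ a\in\mathbb Z,\ |a|\le t).$$

Repeated equations count as separate entries. The *normal* of an equation $u_i(y)=\text{const}$ is $\theta_i$.

(4) If $|Z|>2gkt$, the family is empty. Otherwise it consists of all flats cut out of $F$ by $\lceil k/2\rceil$ entries with linearly independent normals.

These flats have dimension $\lfloor k/2\rfloor$. When $|Z|\le2gkt$, the table has at most $770gkt$ entries. The number of subsets examined in step 4 is therefore at most

$$\binom{770gkt}{\lceil k/2\rceil}\le(2^{13}gt)^{\lceil k/2\rceil}. \tag{4.2.1}$$

We next move a given point onto one of these flats at small expected cost. The motion is a Brownian motion that sticks to the hyperplanes it meets, a device used in discrete form by Lovett and Meka [8]. It enters only the analysis. The proof of (4.3.3) below is a variant of the sampling lemma of Gärtner and Welzl [5].

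**LEMMA 4.3.** *Let $r\in F$ with $\|r\|_p\le\lambda$, and let $\Gamma$ denote the random choices in Definition 4.2. There is a random point $X\in F$, depending on $r$, $\Gamma$ and an independent Brownian motion, with the following properties.*

(i) *With probability at least $1-3/g$, $X$ lies in a flat of the splitting.*

(ii) *There are $e_i=e_i(r,\Gamma)\ge0$ such that*

$$\mathbb E\big(|X_i|^p\mid\Gamma\big)\le|r_i|^p+e_i\quad(1\le i\le m),\qquad \mathbb E\sum_ie_i\le24g\lambda t^{-1-p}.$$

*Proof.* For $y\in F$, let $\Pi(y)$ be the orthogonal projection of $V$ onto the orthogonal complement of the normals of all entries that $y$ satisfies. Let $\beta$ be a standard Brownian motion in $V$, independent of $\Gamma$. Starting with $\tau_0=0$ and $Y(0)=r$, define

$$Y(\tau)=Y(\tau_l)+\Pi(Y(\tau_l))\big(\beta(\tau)-\beta(\tau_l)\big),\qquad\tau_l\le\tau\le\tau_{l+1},$$

where $\tau_{l+1}$ is the first time, possibly infinite, at which an entry not satisfied at $\tau_l$ becomes satisfied.

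An entry that is once satisfied remains so. The rank of $\Pi(Y)$ drops at each finite $\tau_{l+1}$, so there are at most $k$ such times. For fixed $\Gamma$, the process $Y$ is a continuous square-integrable martingale with $dY=\Pi(Y)\,d\beta$. Set

$$T=9g\delta^2,\qquad X=Y(T).$$

(i) Call $i\in I$ *small* if $|u_i(r)|\le t\delta$. Since $\sum w_i|u_i(r)|^p\le\lambda$ and $(t\delta)^p=8\lambda/k$, the sum of the $w_i$ over the remaining indices is at most $k/8$. Put

$$\Sigma=\frac WN\sum_{j:\ i_j\text{ small}}\theta_{i_j}\otimes\theta_{i_j}.$$

Then $\mathbb E\Sigma=\sum_{i\text{ small}}w_i\,\theta_i\otimes\theta_i$. By independence and $|\theta_i|\le1$, the Hilbert–Schmidt norm satisfies

$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_{HS}^2\le W^2/N\le k/(64g).$$

Hence $\|\Sigma-\mathbb E\Sigma\|_{HS}\le\sqrt k/8$ except with probability at most $1/g$. Fix a $\Gamma$ for which this holds. By (4.1), every orthogonal projection $\Pi$ of rank greater than $k/2$ then satisfies

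$$\operatorname{tr}(\Pi\Sigma)\ge\frac k2-\frac k8-\sqrt k\cdot\frac{\sqrt k}8=\frac k4. \tag{4.3.1}$$

If $i_j$ is small, $u_{i_j}(Y)$ starts in $[-t\delta,t\delta]$ and stops on reaching a multiple of $\delta$. It therefore moves by at most $\delta$. The Itô isometry gives

$$\mathbb E\left(\int_0^T\operatorname{tr}\big(\Pi(Y(\tau))\Sigma\big)\,d\tau\ \Big|\ \Gamma\right)=\mathbb E\big([\Sigma(X-r),X-r]\mid\Gamma\big)\le W\delta^2\le2k\delta^2. \tag{4.3.2}$$

The integrand is nonnegative, and the rank of $\Pi(Y)$ never increases. By (4.3.1) and (4.3.2), the conditional probability that $\Pi(X)$ has rank greater than $k/2$ is at most $8\delta^2/T<1/g$.

If the rank is at most $k/2$, then $X$ satisfies $\lceil k/2\rceil$ entries with independent normals. Finally, $\mathbb E|Z|\le2kt$, so $|Z|>2gkt$ has probability at most $1/g$. Adding the three exceptional probabilities proves (i).

(ii) For $i\notin I$ take $e_i=0$. For $i\in I$, let $\sigma_i$ be the first time $\tau\ge0$ at which $u_i(Y(\tau))=0$. Denote by $H_i$ the entry that is placed in the table when $i\in Z$. Let $E_i$ be the event that $\sigma_i\le T$ and that $\theta_i$ lies outside the span of the normals of the entries, other than $H_i$, satisfied by $Y(\sigma_i)$.

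The presence of $H_i$ has no effect on the path up to time $\sigma_i$. Thus $E_i$ is determined by $\beta$, the draws in step 2, and $Z\setminus\{i\}$. In particular, it is independent of the event $i\in Z$.

The vectors $\theta_i$ for which $i\in Z$ and $E_i$ occurs are linearly independent. Indeed, in a nontrivial relation among them, choose an index $i$ with nonzero coefficient and with $\sigma_i$ as large as possible. The entries $H_j$ of all other indices in the relation are satisfied at time $\sigma_i$, which contradicts $E_i$.

There are consequently at most $k$ such vectors, and $\sum q_i\mathbb P(E_i)\le k$. Put $D_i=E_i\cap\{i\notin Z\}$. Since $w_i(1-q_i)=q_i/t$, we obtain

$$\sum_{i\in I}w_i\,\mathbb P(D_i)\le k/t. \tag{4.3.3}$$

Suppose that $\sigma_i\le T$ but $D_i$ does not occur. Then $\theta_i$ lies in the span of the normals of the entries satisfied at time $\sigma_i$, so $u_i(Y)$ stays zero from then on. In all cases, therefore,

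$$|u_i(X)|^p=|u_i(Y(T\wedge\sigma_i))|^p+1_{D_i}|u_i(X)|^p.$$

Fix $\Gamma$. The martingale $u_i(Y(\tau\wedge\sigma_i))$ does not change sign, so by Jensen's inequality the first term has expectation at most $|u_i(r)|^p$. The event $D_i$ is determined by the path up to time $T\wedge\sigma_i$. On this event, the conditional expectation of $u_i(X)^2$ given that path is at most $T|\theta_i|^2\le T$. The second term thus has expectation at most $T^{p/2}\mathbb P(D_i\mid\Gamma)$.

Multiplying by $w_i$ gives the first inequality in (ii), with

$$e_i=w_iT^{p/2}\,\mathbb P(D_i\mid\Gamma).$$

The second follows from (4.3.3) and $T^{p/2}\le3g\delta^p=24g\lambda/(kt^p)$. Q.E.D.

**DEFINITION 4.4.** Given $\lambda>0$ and a positive integer $t$, put

$$g_j=2^{j+6},\qquad\lambda_j=g_j\lambda,\qquad t_j=g_j^3t\qquad(j\ge0).$$

Form a tree of flats with root $L$ at level 0. The children of a flat of positive dimension at level $j$ are the members of a splitting with parameters $(\lambda_j,g_j,t_j)$, made with fresh random choices. The flats of dimension zero are the *points of the tree*. Let $\mathcal C(\lambda,t)$ be the union of the sets $S(y)$ of Lemma 3.1 over all points $y$ of the tree.

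**LEMMA 4.5.** *The list $\mathcal C(\lambda,t)$ has at most $(2^{42}t)^n$ members. For each $r\in L$ with $\|r\|_p\le\lambda$, with probability at least $1/2$ the list is nonempty and*

$$\min_{\mathcal C(\lambda,t)}f_\mu-\rho_\mu\le2\big(f_\mu(r)-\rho_\mu\big)+32\lambda t^{-1-p}\quad\text{for all }\mu\in[1,2]^m. \tag{4.5.1}$$

*Proof.* The flats at level $j$ have dimension $k_j=\lfloor n/2^j\rfloor$. The numbers $d_j=k_j-k_{j+1}$ satisfy

$$\sum_jd_j=n,\qquad\sum_jjd_j=\sum_{j\ge1}k_j\le n.$$

By (4.2.1), the number of points of the tree is at most

$$\prod_j(2^{37+4j}t)^{d_j}\le(2^{41}t)^n. \tag{4.5.2}$$

Lemma 3.1 now gives the bound on the length.

We follow a random path down the tree, starting from $X^0=r$ and $F_0=L$. Suppose that $X^j\in F_j$ has been reached and that $\dim F_j>0$. If $\|X^j\|_p>\lambda_j$, the path *fails*. Otherwise let $X^{j+1}$ be the point that Lemma 4.3 provides for $X^j$ and the splitting of $F_j$, using a fresh Brownian motion. Let $F_{j+1}$ be the first child of $F_j$ containing $X^{j+1}$. If there is none, the path fails. After a failure the sequence is kept constant. Its last term $X$ always belongs to $L$, and is a point of the tree unless the path has failed.

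Let $e_i^j$ be the quantities in Lemma 4.3(ii) at step $j$, with $e_i^j=0$ if that step is not made. Conditionally on the earlier levels and Brownian motions, the splitting of $F_j$ has the distribution of Definition 4.2. Since $\sum1/g_j\le1/32$, it follows that

$$\mathbb E\sum_{i,j}e_i^j\le\sum_j24g_j\lambda_jt_j^{-1-p}\le\lambda t^{-1-p}. \tag{4.5.3}$$

In particular, $\mathbb E\|X^j\|_p\le2\lambda$ for every $j$. Markov's inequality and Lemma 4.3(i) bound the probability of failure by

$$\sum_j\left(\frac2{g_j}+\frac3{g_j}\right)\le\frac5{32}.$$

Let $\Omega$ denote all the random choices in the tree, and put $\bar e_i=\mathbb E(\sum_je_i^j\mid\Omega)$. The Brownian motions can be taken, in orthonormal coordinates, to be independent of $\Omega$. Applying Lemma 4.3(ii) at successive steps then gives

$$\mathbb E\big(|X_i|^p\mid\Omega\big)\le|r_i|^p+\bar e_i.$$

By Markov's inequality and (4.5.3), with probability at least $1-5/16-1/8>1/2$ the tree satisfies both

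$$\mathbb P(\text{failure}\mid\Omega)\le\tfrac12\qquad\text{and}\qquad\sum_i\bar e_i\le8\lambda t^{-1-p}.$$

For such a tree and every $\mu\in[1,2]^m$,

$$\mathbb E\big(f_\mu(X)-\rho_\mu\mid\Omega\big)\le f_\mu(r)-\rho_\mu+16\lambda t^{-1-p}.$$

The variable $f_\mu(X)-\rho_\mu$ is nonnegative, and $X$ is a point of the tree with conditional probability at least $1/2$. So at some point of the tree, $f_\mu-\rho_\mu$ is at most twice the right-hand side. Lemma 3.1 yields (4.5.1). Q.E.D.

## 5. Main Theorems

**THEOREM 5.1.** *There is an absolute constant $C$ such that the following statements hold for every inconsistent system of rank $n\ge1$, every $0<p<1$ and every $0<\epsilon\le1$.*

(i) *There is a random list of at most*

$$C^n\epsilon^{-n/(1+p)}$$

*corners, chosen independently of $\mu$, which for each $\mu\in[1,2]^m$ contains an $\epsilon$-solution of* (P$_\mu$) *with probability at least $1/2$.*

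(ii) *There is a fixed list of at most*

$$C^n\epsilon^{-n/(1+p)}\,p^{-1}\log(2/\epsilon)$$

*corners which contains an $\epsilon$-solution of* (P$_\mu$) *for every $\mu\in[1,2]^m$.*

*Proof.* Choose $\lambda$ and an integer $t$ with

$$2\rho\le\lambda\le4\rho,\qquad t\ge(256/\epsilon)^{1/(1+p)}. \tag{5.1.1}$$

Then $32\lambda t^{-1-p}\le\epsilon\rho/2$. The least such $t$ is at most $257\epsilon^{-1/(1+p)}$.

Every solution $r$ of (P$_\mu$) belongs to $R=\{y\in L\mid\|y\|_p\le2\rho\}$. Applying Lemma 4.5 to $r$ proves (i).

For (ii), let $\mathcal N$ be a maximal subset of $R$ whose members are at distance at least $\epsilon\rho/8$ from one another in the metric (1.1). The open balls in $L$ of radius $\epsilon\rho/16$ about these points are disjoint. They lie in the ball of radius $(3+\epsilon/16)\rho$ about a minimizer of $\|\cdot\|_p$ on $L$. The volume of a ball in $L$ is proportional to its radius to the power $n/p$, so

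$$|\mathcal N|\le(49/\epsilon)^{n/p}.$$

Take $1+\lfloor\log_2|\mathcal N|\rfloor$ independent copies of $\mathcal C(\lambda,t)$. With positive probability, each $r\in\mathcal N$ satisfies (4.5.1) for at least one copy. Fix such copies and take their union, which has the stated length.

Given $\mu$, choose $r\in\mathcal N$ within distance $\epsilon\rho/8$ of a solution of (P$_\mu$). Then $f_\mu(r)-\rho_\mu\le\epsilon\rho/4$, and the right-hand side of (4.5.1) is at most $\epsilon\rho\le\epsilon\rho_\mu$. Q.E.D.

The next theorem gives the matching lower bound, even for lists whose members need not be corners. We read $\epsilon^{-1/(1+p)}$ as $\infty$ when $\epsilon=0$.

**THEOREM 5.2.** *Let $0<p<1$, $m>n\ge1$ and $0\le\epsilon\le1$. There is an inconsistent system of $m$ equations and rank $n$ with the following property. Suppose that a random list of at most $Q$ points of $L$, chosen independently of $\mu$, contains an $\epsilon$-solution of* (P$_\mu$) *with probability at least $1/2$ for each $\mu\in[1,2]^m$. Then*

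$$Q\ge c_p^n\min\{m/n,\ \epsilon^{-1/(1+p)}\}^n.$$

*Proof.* If $m<4n$, any $c_p\le1/4$ will do. Otherwise put

$$M=\big\lfloor\min\{m/(4n),\ \epsilon^{-1/(1+p)}\}\big\rfloor\ge1.$$

We first build a problem in one unknown whose error is nearly constant on $[-M,M]$. We use the classical fact (cf. [12]) that

$$U_a(x)=\int_{-a}^a|x-y|^p(a^2-y^2)^{-(1+p)/2}\,dy$$

is constant for $|x|\le a$. To verify it, scale to $a=1$ and let $|x|<1$. The substitution $y=(x+v)/(1+xv)$ gives

$$U_1'(x)=-p(1-x^2)^{(p-1)/2}\int_{-1}^1\operatorname{sgn}(v)\,|v|^{p-1}(1-v^2)^{-(1+p)/2}\,dv=0.$$

For $|x|\ge a$, the function $U_a$ increases with $|x|$.

To obtain a bounded density, average over $a$:

$$\begin{aligned}\psi(y)&=(1-p)\int_1^2a\,(a^2-y^2)^{-(1+p)/2}\,1_{\{a>|y|\}}\,da\\&=(4-y^2)_+^{(1-p)/2}-(1-y^2)_+^{(1-p)/2}.\end{aligned}$$

Then $0<\psi\le2$ on $(-2,2)$, and $\psi\ge(1-p)/2$ on $[-1,1]$. The function

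$$\Phi(x)=\int_{-2M}^{2M}|x-y|^p\,\psi(y/M)\,dy$$

equals a constant $\kappa\le16M^{1+p}$ on $[-M,M]$, and is at least $\kappa$ everywhere.

For each integer $j$ with $-2M\le j<2M$, let $\alpha_j\le2$ and $\xi_j$ be the mass and the barycenter of $\psi(y/M)\,dy$ on $[j,j+1]$. Put

$$G(x)=\sum_j\alpha_j|x-\xi_j|^p.$$

Any one interval contributes at most $\alpha_j$ to $|G(x)-\Phi(x)|$. By Taylor's formula about $\xi_j$, an interval at distance at least $l\ge1$ from $x$ contributes at most $\frac18\alpha_jp(1-p)l^{p-2}$. At most three intervals are at distance less than 1. Hence

$$|G(x)-\Phi(x)|\le6+\tfrac12p(1-p)\sum_{l\ge1}l^{p-2}\le7. \tag{5.2.1}$$

Our system consists of the $4Mn$ equations

$$\alpha_j^{1/p}x_i=\alpha_j^{1/p}\xi_j,\qquad1\le i\le n,\quad-2M\le j<2M,$$

together with $m-4Mn$ equations $0=0$. For $\nu\in\{-M,\dots,M-1\}^n$, give weight 2 to the equations with indices $(i,\nu_i)$ and weight 1 to all others. The weighted error at $x$ is

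$$\sum_iG(x_i)+\sum_i\alpha_{\nu_i}|x_i-\xi_{\nu_i}|^p.$$

Taking $x_i=\xi_{\nu_i}$ shows that its minimum is at most $n(\kappa+7)\le23nM^{1+p}$. By (5.2.1), the first sum is always at least $n(\kappa-7)$. Since $\epsilon M^{1+p}\le1$ and $\alpha_{\nu_i}\ge(1-p)/2$, any $x$ giving an $\epsilon$-solution satisfies

$$\sum_i|x_i-\xi_{\nu_i}|^p\le\frac{74n}{1-p}. \tag{5.2.2}$$

For a fixed $x$, the number of $\nu$ satisfying (5.2.2) is at most

$$e^{74n/(1-p)}\prod_i\sum_je^{-|x_i-\xi_j|^p}\le\Lambda_p^n,\qquad\Lambda_p=e^{74/(1-p)}\Big(3+2\sum_{l\ge1}e^{-l^p}\Big).$$

On average the list must serve at least half of the $(2M)^n$ choices of $\nu$. Thus $Q\Lambda_p^n\ge M^n$. Since $M\ge\frac18\min\{m/n,\epsilon^{-1/(1+p)}\}$, we may take $c_p=1/(8\Lambda_p)$. Q.E.D.

**COROLLARY 5.3.** *Let $0<p<1$, $m>n\ge1$ and $0\le\epsilon\le1$. Let $Q^*$ be the least number such that every inconsistent system of $m$ equations and rank $n$ has a random list of at most $Q^*$ corners with the property in Theorem 5.1(i). Then*

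$$c_p^n\le\frac{Q^*}{\min\{m/n,\ \epsilon^{-1/(1+p)}\}^n}\le C^n.$$

*Proof.* By Lemma 3.1, the list of all corners contains a solution of every (P$_\mu$). Its length is at most $\binom mn\le(em/n)^n$. Combine this with Theorems 5.1 and 5.2. Q.E.D.

Theorem 5.2 concerns lists chosen without knowledge of the weights. It is not a lower bound for the running time of every algorithm for (P).

The earlier bounds independent of $m$ that we know of arise in two ways. The first is the standard volume argument, used above for $\mathcal N$, which gives $(C/\epsilon)^{n/p}$ candidates. The second is to reduce the number of equations and then enumerate the corners of the smaller system.

For fixed $p$, Musco, Musco, Woodruff and Yasuda [10] show that $n\epsilon^{-2}$ sampled equations suffice, up to logarithmic factors. This leads to

$$\big(\epsilon^{-2}\operatorname{polylog}(n/\epsilon)\big)^n$$

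candidates. Dai and Kosov [4, Corollary 1.2] prove that $C_pn\epsilon^{-2/p}\log^{1/p}(2/\epsilon)$ reweighted equations preserve every error within a factor $1\pm\epsilon$. This leads to

$$\big(C_p\,\epsilon^{-2/p}\log^{1/p}(2/\epsilon)\big)^n$$

candidates.

In our construction the sample only proposes candidates, and their errors are evaluated on the whole system. Its role is that of a random sample in the cuttings of computational geometry [1, 2]. By (4.3.3), the equations whose hyperplanes the moving point meets and then leaves carry, on average, a fraction at most $1/t$ of $W$. The grid keeps the displacement proportional to $1/t$, which supplies the further factor $t^{-p}$.

## 6. Approximate Solution of Problem (P)

The list in Theorem 5.1(i) requires an estimate of $\rho$, and the same construction supplies one. We count an arithmetic operation, a comparison, a real power or a uniform random draw as one operation. Let $|s|_2$ be the Euclidean length of $s$.

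**ALGORITHM 6.1.** (1) For each $l=1,\dots,\lceil\log_2m\rceil+1$, generate two independent copies of $\mathcal C(2^l|s|_2^p,256)$.

(2) Let $\tilde\rho$ be the least value of $\|\cdot\|_p$ among $s$ and the members of these lists.

(3) With $t=\lceil(256/\epsilon)^{1/(1+p)}\rceil$, generate two new independent copies of $\mathcal C(2\tilde\rho,t)$. Form their union with $S(s)$.

(4) Select a corner $y$ in this union with least $\|y\|_p$, and return a solution $x$ of $Ax=b-y$.

**THEOREM 6.2.** *For $0<p<1$ and $0<\epsilon\le1$, Algorithm 6.1 uses at most*

$$C^n\epsilon^{-n/(1+p)}\operatorname{poly}(m,1/p)$$

*operations. With probability at least $1/2$, it returns an $x$ with $\|b-Ax\|_p\le(1+\epsilon)\rho$.*

*Proof.* The vector $s$ has the least Euclidean length in $L$, and $|y|_2^p\le\|y\|_p\le m|y|_2^p$ for every $y$. Hence

$$|s|_2^p\le\rho\le m|s|_2^p.$$

One of the values $2^l|s|_2^p$ in step 1 therefore lies in $[2\rho,4\rho]$. For this value and $t=256$, condition (5.1.1) holds with $\epsilon=1$. It follows that $\rho\le\tilde\rho\le2\rho$ with probability at least $3/4$.

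In that event the parameters of step 3 satisfy (5.1.1), and the union contains an $\epsilon$-solution with probability at least $3/4$. The probability of success is thus at least $9/16$.

In each tree, the product in (4.5.2) also bounds the number of subsets examined at any one level. There are at most $n$ levels at which flats are split, and $g_j\le64n$ at each of them. Each flat, each subset, and each step of Lemma 3.1 requires a number of operations polynomial in $m$ and $1/p$. Step 1 builds $O(\log m)$ trees and step 3 builds two, which gives the stated count. Q.E.D.

Taking the best result of $l$ independent runs reduces the probability of failure to at most $2^{-l}$. If every nonoptimal corner has error greater than $(1+\epsilon)\rho$, a successful run solves (P) exactly. The constant $C$ produced by our proof is large, and we make no claim of practical efficiency.

## References

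1. B. Chazelle and J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica* **10** (1990), 229–249.
2. K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* **4** (1989), 387–421.
3. M. B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights, *in* "Proc. 47th ACM Symposium on Theory of Computing," 2015; arXiv:1412.0588.
4. F. Dai and E. Kosov, Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$, arXiv:2612.13781, 2026.
5. B. Gärtner and E. Welzl, A simple sampling lemma: Analysis and applications in geometric optimization, *Discrete Comput. Geom.* **25** (2001), 569–590.
6. D. Ge, X. Jiang, and Y. Ye, A note on the complexity of $L_p$ minimization, *Math. Programming* **129** (2011), 285–299.
7. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* **63** (1978), 207–212.
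8. S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* **44** (2015), 1573–1582.
9. T. S. Motzkin and J. L. Walsh, Least $p$th power polynomials on a real finite point set, *Trans. Amer. Math. Soc.* **78** (1955), 67–81.
10. C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda, Active linear regression for $\ell_p$ norms and beyond, *in* "Proc. 63rd IEEE Symposium on Foundations of Computer Science," 2022; arXiv:2111.04888.
11. R. W. Owens and V. P. Sreedharan, Algorithms for solving overdetermined systems of linear equations in the $l_p$-metric, $0<p<1$, *J. Approximation Theory* **24** (1978), 1–17.
12. G. Pólya and G. Szegő, Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen, *J. Reine Angew. Math.* **165** (1931), 4–49.
13. G. Schechtman and A. Zvavitch, Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$, *Math. Nachr.* **227** (2001), 133–142.
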